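# A Short Proof of the Irreducible Cartesian Tensor Decomposition and Bases of Equivariant Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant neural networks with Cartesian features need to split a tensor into irreducible Cartesian tensors (ICTs). Shao, Li, Lin and Cui (2025) proved that *path matrices*, which are chains of Clebsch–Gordan (CG) matrices, give an orthogonal ICT decomposition in every rank. Their proof rests on the CG series and the CG orthogonality relations. So does the shorter standard argument, which cascades CG transforms. We give a proof that needs neither. It consists of one lemma, proved by evaluating harmonic polynomials at a pole of the sphere, and one induction on a Gram matrix. It works over the real numbers and quotes no theorem of representation theory. The same argument gives the orthogonal bases of equivariant spaces, including those between arbitrary direct sums of tensor product spaces. The CG series and the orthogonality of the CG transform come out as the case of two factors.

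## 1 Introduction

Models in physics and chemistry are often required to be equivariant under $O(3)$. When their features are Cartesian tensors of rank $n$, the design of linear layers starts from the irreducible parts of $(\mathbb R^3)^{\otimes n}$. One looks for matrices $H_p$ that extract these parts from every tensor $T$:

$$
\operatorname{vec}(T)=\sum_p H_p\operatorname{vec}(T).
$$

Shao et al. (2025) attach a matrix $P_p$ to each path $p$ in the parentage scheme of Coope et al. (1965). Their main result (Theorem 17 of their paper) says that the matrices $P_pP_p^\top$, once normalized, form an orthogonal ICT decomposition.

The shortest earlier argument that we know is the *CG cascade*, described for unitary groups by Bacon et al. (2006). It begins with the CG theorem: the spherical spaces are irreducible, and the CG matrices for a product of two of them together form a square unitary matrix. A product of unitary matrices is unitary, which extends this to $n$ factors. The second step is short because the first already contains irreducibility, orthogonality and completeness. The first step is usually proved over $\mathbb C$, with ladder operators or characters, and must then be transferred to real bases.

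In this work we remove the first step. The induction over the factors needs only that each CG matrix is equivariant and nonzero, together with one fact: an equivariant map between spherical spaces is a scalar or zero. We prove this fact directly, and it also gives irreducibility. Table 1 compares the proofs.

| Proof | Representation theory required beforehand | Remaining steps |
|---|---|---|
| Shao et al. (2025) | irreducibility, Schur's lemma, CG series, CG orthogonality and norm relations, passage to real bases | three lemmas by index computation, a corollary, and a check of each condition |
| CG cascade | irreducibility, CG series, unitarity of the CG transform, passage to real bases | one induction |
| This work | none | Lemma 2 and one induction |

*Table 1: Comparison with earlier proofs.*

This work makes three contributions:

- We prove the orthogonal ICT decomposition in every rank from the definitions (Lemma 2 and Theorem 3).
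- We derive the orthogonal basis of the equivariant space by two matrix identities (Theorem 5).
- We extend both proofs to general spaces, again without the CG theorem (Theorem 7).

The three theorems are due to Shao et al. (2025), and the individual devices in our proof are classical. What we offer is the shorter route.

Section 2 fixes notation, and Section 3 states the problems. Section 4 proves the main theorem. Sections 5 and 6 treat equivariant bases and general spaces. Section 7 credits earlier work, Section 8 compares the proofs, and Section 9 concludes. Appendix A proves two supporting lemmas, neither of which is used for the main theorem.

## 2 Preliminaries

### 2.1 Representations and Spherical Spaces

Our spaces are real and finite-dimensional, and each carries an inner product preserved by the group action $\rho$. Matrices are written in orthonormal bases. A linear map $A$ is *equivariant* if $A\rho(g)=\rho(g)A$ for all $g\in SO(3)$. We say *$O(3)$-equivariant* when this holds for all $g\in O(3)$. Products and Kronecker products of equivariant maps are equivariant. So are transposes, because $\rho(g)^\top=\rho(g^{-1})$.

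The group $O(3)$ is generated by $SO(3)$ and $-I$, and $-I$ acts on $(\mathbb R^3)^{\otimes n}$ as the scalar $(-1)^n$. Hence the two groups have the same invariant subspaces and the same equivariant endomorphisms on this space.

For an integer $l\ge0$, the *spherical space* $\mathcal V_l$ of weight $l$ consists of the real homogeneous polynomials $f$ of degree $l$ in $r=(x,y,z)$ with $\Delta f=0$. Rotations act by $(\rho(g)f)(r)=f(g^{-1}r)$, and the inner product is that of $L^2(S^2)$. The real spherical harmonics are the customary orthonormal basis. We identify $\mathcal V_0$ with $\mathbb R$, and $\mathcal V_1$ with $\mathbb R^3$ through the normalized basis $x,y,z$.

### 2.2 CG Matrices and the Parentage Scheme

For weights with $|b-l|\le k\le b+l$, a *CG matrix* is a nonzero equivariant map

$$
C^{b,l,k}:\mathcal V_k\to\mathcal V_b\otimes\mathcal V_l .
$$

Equivariance is the defining equation of the CG coefficients (see Geiger and Smidt, 2022). We impose no orthogonality or normalization, so all the usual real conventions are covered.

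The main theorem uses only $b=1$, where such maps can be written down. View $\mathbb R^3\otimes\mathcal V_l$ as the vector fields with components in $\mathcal V_l$. For $k=l+1,\ l,\ l-1$, respectively, one may take

$$
\nabla,\qquad r\times\nabla,\qquad \operatorname{div}^\top, \tag{1}
$$

where $\operatorname{div}:\mathbb R^3\otimes\mathcal V_l\to\mathcal V_{l-1}$, and the last two cases occur only for $l\ge1$. Indeed, $\nabla$, $r\times\nabla$ and $\operatorname{div}$ commute with rotations and with $\Delta$. They are nonzero because neither $\partial_x$ nor $x\partial_y-y\partial_x$ annihilates $\operatorname{Re}(x+iy)^m\in\mathcal V_m$ for $m\ge1$.

A *path* of rank $n$ in the parentage scheme is a sequence of weights $p=(l_0\to\dots\to l_n)$ with

$$
l_0=0,\qquad |l_{j-1}-1|\le l_j\le l_{j-1}+1 .
$$

Let $Q_n$ be the set of these paths. Write $l(p)=l_n$, and let $p\to k$ denote $p$ extended by the weight $k$. For any choice of CG matrices, the *path matrices* are

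$$
P_{(0)}=1,\qquad P_{p\to k}=(I_3\otimes P_p)\,C^{1,l(p),k}. \tag{2}
$$

In indices, (2) reads

$$
(P_{p\to k})_{(i_1i_2),\,i_3}=\sum_j (P_p)_{i_2j}\,C^{1,l(p),k}_{(i_1j),\,i_3},
$$

which is the contraction and flattening in Algorithm 1 of Shao et al. (2025). By construction, $P_p:\mathcal V_{l(p)}\to(\mathbb R^3)^{\otimes n}$ is equivariant.

## 3 Problem Formulation

### 3.1 ICT Decomposition

The requirements are those of Shao et al. (2025, Definition 11).

**Definition 1 (ICT decomposition).** A family of matrices $H_p\in\mathbb R^{3^n\times3^n}$ with weights $l(p)$ is an *ICT decomposition* of rank $n$ if:

1. each $H_p$ is $O(3)$-equivariant;
2. $\sum_pH_p=I$;
3. $H_p$ has matrix rank $2l(p)+1$;
4. the image of $H_p$ has no $O(3)$-invariant subspace other than $0$ and itself;
5. the images of $H_p$ and $H_q$ meet only in $0$ for $p\ne q$.

It is *orthogonal* if these images are pairwise orthogonal.

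### 3.2 Basis of the Equivariant Design Space

The equivariant design space $\operatorname{Hom}_{O(3)}(\mathcal V^{in},\mathcal V^{out})$ consists of the $O(3)$-equivariant linear maps from $\mathcal V^{in}$ to $\mathcal V^{out}$. We write $\operatorname{End}_{O(3)}(\mathcal V)$ when both spaces equal $\mathcal V$. The second problem is to find a basis that is orthogonal for the Frobenius product $\langle A,B\rangle_F=\operatorname{tr}(A^\top B)$.

## 4 High-Rank Orthogonal ICT Decomposition

Section 4.1 contains the whole proof of the main theorem. Section 4.2 illustrates the construction.

### 4.1 The Theory and Proof

We need one lemma.

**Lemma 2.** *We have $\dim\mathcal V_l=2l+1$. An equivariant map $A:\mathcal V_l\to\mathcal V_k$ is a multiple of the identity if $k=l$, and is zero otherwise.*

**Proof.** Write a homogeneous polynomial of degree $l$ as $f=\sum_j f_j(x,y)\,z^j/j!$. The equation $\Delta f=0$ says that $f_{j+2}=-\Delta f_j$ for all $j$. So $f\in\mathcal V_l$ is determined by $f_0$ and $f_1$, which are arbitrary forms in $x,y$ of degrees $l$ and $l-1$. Thus $\dim\mathcal V_l=(l+1)+l$.

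Let $K$ be the group of rotations fixing $e=(0,0,1)$. If $f$ is $K$-invariant, so are $f_0$ and $f_1$. The one of odd degree then vanishes, and the other is a multiple of a power of $x^2+y^2$. Hence the $K$-invariant elements of $\mathcal V_l$ span at most a line. Through the inner product, the same holds for the $K$-invariant linear functionals on $\mathcal V_l$.

Both $f\mapsto f(e)$ and $f\mapsto(Af)(e)$ are such functionals. The first is nonzero, since any $f\ne0$ can be rotated so that it does not vanish at $e$. Thus there is a constant $c$ with $(Af)(e)=cf(e)$ for all $f$. Applying this to every rotation of $f$ gives

$$
Af=cf\quad\text{on }S^2 .
$$

If $k=l$, this says $A=cI$. If $k<l$, then $A$ annihilates some $f\ne0$ by dimension, so $c=0$ and $A=0$. If $k>l$, apply the previous case to $A^\top$. ∎

We can now prove the main theorem.

**Theorem 3 (Shao et al., 2025, Theorem 17).** *Let $n\ge0$. For each $p\in Q_n$, the columns of $P_p$ have a common nonzero norm $\|P_p\|_{col}$. Put $\hat P_p=P_p/\|P_p\|_{col}$. Then the columns of all the $\hat P_p$ form an orthonormal basis of $(\mathbb R^3)^{\otimes n}$, and the matrices*

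$$
H_p=\hat P_p\hat P_p^\top,\qquad p\in Q_n,
$$

*form an orthogonal ICT decomposition of rank $n$.*

**Proof.** We show by induction on $n$ that the path matrices have $3^n$ columns in total, and that

$$
P_p^\top P_q=0\quad(p\ne q),\qquad P_p^\top P_p=c_pI\quad\text{with }c_p>0. \tag{3}
$$

Both claims are clear for $n=0$. A path ending at $l\ge1$ has three extensions, with $(2l-1)+(2l+1)+(2l+3)=3(2l+1)$ columns in total. A path ending at $0$ has one extension, with $3$ columns. So the number of columns triples at each step.

Let $C$ and $C'$ be the CG matrices of two extensions $p\to k$ and $q\to m$. By (2),

$$
P_{p\to k}^\top P_{q\to m}=C^\top\big(I_3\otimes P_p^\top P_q\big)\,C'.
$$

This is zero if $p\ne q$. If $p=q$, it is the equivariant map $c_pC^\top C':\mathcal V_m\to\mathcal V_k$. By Lemma 2, it is zero for $k\neq m$ and scalar for $k=m$. In the latter case $C'=C\neq0$, so the scalar is positive. This completes the induction.

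The normalized columns are therefore $3^n$ orthonormal vectors, and so form a basis. The paths divide this basis into blocks of sizes $2l(p)+1$, and $H_p$ is the orthogonal projector onto the span of one block. This gives conditions 2, 3 and 5, and orthogonality. Condition 1 holds because $\hat P_p$ and $\hat P_p^\top$ are equivariant and $-I$ acts as a scalar.

For condition 4, let $\Pi$ be the orthogonal projector onto an invariant subspace of the image of $H_p$. It is equivariant, since the orthogonal complement is also invariant. Lemma 2 gives $\hat P_p^\top\Pi\hat P_p=cI$, whence $\Pi=H_p\Pi H_p=cH_p$. So the subspace is $0$ or the whole image. ∎

### 4.2 An Example of Path Matrices

With the choice (1), we compute $P_pf$ by reading the path backwards and applying one operator per step. Each operator creates one tensor index. We ignore nonzero scalar factors below.

In rank 2, the path $(0\to1\to2)$ sends $f=\frac12r^\top Sr$, with $S$ symmetric and traceless, to its Hessian $S$. The path $(0\to1\to1)$ sends $a\cdot r$ to the antisymmetric matrix $\sum_m\epsilon_{ijm}a_m$, where $\epsilon$ is the Levi-Civita symbol. The path $(0\to1\to0)$ sends $1$ to the identity matrix. The three projectors therefore map $T$ to

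$$
\tfrac12(T+T^\top)-\tfrac13(\operatorname{tr}T)I,\qquad \tfrac12(T-T^\top),\qquad \tfrac13(\operatorname{tr}T)I .
$$

In rank 3, two paths end at weight 2. For $f=\frac12r^\top Sr$, they give

$$
(P_{0\to1\to2\to2}f)_{ijk}=\sum_m(\epsilon_{ijm}S_{mk}+\epsilon_{ikm}S_{mj}),
\qquad
(P_{0\to1\to1\to2}f)_{ijk}=\sum_m\epsilon_{jkm}S_{im}.
$$

The first is symmetric in $j,k$ and the second is antisymmetric, in agreement with (3).

## 5 Basis of the Equivariant Design Space

Let $N^{(n;l)}$ be the number of paths in $Q_n$ that end at $l$. The following formula is known (Mihailov, 1977). We include a proof in Appendix A.

**Lemma 4.** *For $n\ge2$ and $0\le l\le n$,*

$$
N^{(n;l)}=\sum_{j=0}^{\lfloor(n-l)/3\rfloor}(-1)^j\binom nj\binom{2n-3j-l-2}{n-2}.
$$

The basis itself comes from one more use of Lemma 2.

**Theorem 5 (Shao et al., 2025, Theorem 21).** *The matrices $E_{pq}=\hat P_p\hat P_q^\top$, for $p,q\in Q_n$ with $l(p)=l(q)$, form an orthogonal basis of $\operatorname{End}_{O(3)}((\mathbb R^3)^{\otimes n})$. In particular, this space has dimension $\sum_{l=0}^n(N^{(n;l)})^2$.*

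**Proof.** Each $E_{pq}$ is equivariant, and (3) gives

$$
\langle E_{pq},E_{p'q'}\rangle_F
=\operatorname{tr}\big(\hat P_p^\top\hat P_{p'}\,\hat P_{q'}^\top\hat P_q\big)
=(2l(p)+1)\,\delta_{pp'}\delta_{qq'} .
$$

Let $M$ be equivariant. By Lemma 2, $\hat P_p^\top M\hat P_q$ equals some $c_{pq}I$ if $l(p)=l(q)$, and is zero otherwise. Hence

$$
M=\sum_{p,q}H_pMH_q=\sum_{l(p)=l(q)}c_{pq}E_{pq}. \qquad ∎
$$

## 6 Extension to General Spaces

A *general space* $\mathcal V$ is a finite orthogonal direct sum of tensor products $\mathcal V_{b_n}\otimes\dots\otimes\mathcal V_{b_1}$. Each summand has its own $n$, its own weights $b_j$ (the *bridge numbers*), and a *parity* $\sigma=\pm1$ by which $-I$ acts on it.

A path $p$ of $\mathcal V$ consists of a summand and a sequence of weights with

$$
l_0=0,\qquad |l_{j-1}-b_j|\le l_j\le l_{j-1}+b_j\quad(1\le j\le n).
$$

Write $\sigma(p)$ for the parity of that summand. The path matrices are defined as in (2), by

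$$
P_{p\to k}=(I_{2b+1}\otimes P_p)\,C^{b,l(p),k},
$$

where $b$ is the next bridge number. After the last step, we regard $P_p$ as a map into $\mathcal V$. The only new input is that these CG matrices exist, which Appendix A proves by a formula.

**Lemma 6.** *If $|b-l|\le k\le b+l$, there is a nonzero equivariant map $\mathcal V_k\to\mathcal V_b\otimes\mathcal V_l$.*

**Theorem 7 (Shao et al., 2025, Section 6.1 and Proposition 25).**

*(a) For a general space $\mathcal V$, the matrices $H_p=\hat P_p\hat P_p^\top$ satisfy Definition 1, including orthogonality, with $\mathcal V$ in place of $(\mathbb R^3)^{\otimes n}$.*

*(b) Let $p$ and $q$ range over the paths of general spaces $\mathcal V^{out}$ and $\mathcal V^{in}$, respectively. The matrices $E_{pq}=\hat P_p\hat P_q^\top$ with $l(p)=l(q)$ and $\sigma(p)=\sigma(q)$ form an orthogonal basis of $\operatorname{Hom}_{O(3)}(\mathcal V^{in},\mathcal V^{out})$.*

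**Proof.** Within one summand, the proof of Theorem 3 applies with $I_{2b+1}$ in place of $I_3$. The column count becomes

$$
\sum_{k=|b-l|}^{b+l}(2k+1)=(b+l+1)^2-(b-l)^2=(2b+1)(2l+1).
$$

Different summands are orthogonal, and $-I$ is a scalar on each. This proves (a).

The proof of Theorem 5 now shows that the $E_{pq}$ with $l(p)=l(q)$ form an orthogonal basis of the $SO(3)$-equivariant maps. Such a map $M$ is $O(3)$-equivariant exactly when it is fixed by $M\mapsto\rho^{out}(-I)\,M\,\rho^{in}(-I)$. This operation multiplies $E_{pq}$ by $\sigma(p)\sigma(q)$, which proves (b). ∎

For $\mathcal V=\mathcal V_b\otimes\mathcal V_l$, part (a) gives the CG series and the orthogonality of the CG transform. For $\mathcal V^{in}=\mathcal V_k$ and $\mathcal V^{out}=\mathcal V_b\otimes\mathcal V_l$ with equal parities, part (b) shows that $C^{b,l,k}$ is unique up to a scalar. Hence the $H_p$ do not depend on the choice of CG matrices.

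## 7 Related Works

Explicit ICT decompositions were obtained in rank 3 by Coope et al. (1965), in rank 4 by Andrews and Ghoul (1982), and in rank 5 by Bonvicini (2024). Zou et al. (2001) decompose a given tensor recursively and orthogonally. In machine learning, the e3nn library (Geiger and Smidt, 2022) reduces tensors of any rank using CG coefficients converted from complex to real bases. Pearce-Crump (2023) describes spanning sets of equivariant maps. Shao et al. (2025) give the projectors and orthogonal bases studied here. More recently, Lin et al. (2026) compute couplings directly in spaces of harmonic polynomials.

Indexing irreducible components by paths is an old idea from the addition of angular momenta. Bacon et al. (2006) use it to build the Schur transform. For Brauer algebras, path idempotents can be constructed from Jucys–Murphy elements (Nazarov, 1996; Doty et al., 2018). Applying that construction to tensors requires branching rules and Schur–Weyl duality.

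The devices in our proof come from the following sources.

- Counting harmonic polynomials by expanding in one variable is in Müller (1966). The uniqueness of the zonal harmonic, which drives Lemma 2, is the classical route to irreducibility; see Stein and Weiss (1971, Chapter IV) for zonal harmonics.
- The maps (1) produce the vector spherical harmonics (Edmonds, 1957).
- Removing one vertex at a time is the standard way to prove that coupling trees are orthogonal. A recent account, which starts from orthogonal CG tensors, is in *The Colour Dependence of Amplitudes* (2025, Section 3.1.2).
- A dimension count also finishes textbook proofs of the CG series (Kassel, 1995, Section V.5).
- The proof of Lemma 6 uses the null-vector method of classical invariant theory (see Dowker, 2008; Costa et al., 2011).

## 8 Discussion

### 8.1 Relation to Other Proofs

Shao et al. (2025) carry the CG relations (their Lemmas 6–8) along a path by index computations (their Lemmas 13 and 15 and Corollary 14). Our induction recovers orthogonality and equal norms from equivariance at each step, so no CG relations have to be established first.

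A reader who grants the real CG theorem can also finish by the cascade in a few lines. Our gain over that argument lies in the complete proof. We need no decomposition theorem for two factors, and hence no ladder operators, characters, or passage from complex to real bases. The one induction performs the work of both the CG theorem and the cascade.

### 8.2 The Role of the Lemma

Any proof of Theorem 3 essentially proves Lemma 2 as well. The path $(0\to1\to\dots\to l)$ sends $f\in\mathcal V_l$ injectively to its tensor of $l$-th derivatives. Conditions 3 and 4 therefore imply that $\mathcal V_l$ is irreducible of dimension $2l+1$. Since this dimension is odd, an equivariant endomorphism has a real eigenvalue, and its eigenspace must be the whole space. An equivariant map between irreducible spaces of different dimensions is zero, because its kernel and image are invariant. So the one auxiliary statement that we keep is itself an immediate consequence of the theorem.

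## 9 Conclusion

The path-matrix ICT decomposition follows in every rank from one lemma on harmonic polynomials and one induction. The same two steps give the orthogonal bases of equivariant spaces, for Cartesian and general spaces alike. The matrices are exactly those of Shao et al. (2025), so their algorithms apply unchanged. We have not revisited their complexity estimates or their remarks on other groups.

## Appendix A. Proofs

**Proof of Lemma 4.** Put $\chi_l=t^{-l}+t^{-l+1}+\dots+t^l$. Multiplying out gives $\chi_1\chi_l=\sum_{k=|l-1|}^{l+1}\chi_k$, and hence $\chi_1^n=\sum_lN^{(n;l)}\chi_l$. Multiplication by $(1-t)t^n$ turns this into

$$
\frac{(1-t^3)^n}{(1-t)^{n-1}}=\sum_{l=0}^nN^{(n;l)}\big(t^{n-l}-t^{n+l+1}\big).
$$

Now compare coefficients of $t^{n-l}$, using $(1-t)^{-(n-1)}=\sum_{m\ge0}\binom{m+n-2}{n-2}t^m$. ∎

**Proof of Lemma 6.** Let $\eta\in\{0,1\}$ be congruent to $b+l+k$ modulo 2. The numbers

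$$
\alpha=\frac{b+l-k-\eta}2,\qquad \beta=\frac{l+k-b-\eta}2,\qquad \gamma=\frac{k+b-l-\eta}2
$$

are nonnegative integers. The real polynomial

$$
\Phi(u,v,w)=(u\cdot v)^\alpha\,(v\cdot w)^\beta\,(w\cdot u)^\gamma\,\det(u,v,w)^\eta
$$

is invariant under simultaneous rotations, and is homogeneous of degrees $b,l,k$ in $u,v,w$. Hence

$$
\tau(f_1,f_2,f_3)=\Phi(\nabla_{r_1},\nabla_{r_2},\nabla_{r_3})\,f_1(r_1)f_2(r_2)f_3(r_3)
$$

is a rotation-invariant real trilinear form on $\mathcal V_b\times\mathcal V_l\times\mathcal V_k$. The map $C$ defined by $\langle f_1\otimes f_2,Cf_3\rangle=\tau(f_1,f_2,f_3)$ is therefore equivariant.

To see that $\tau\ne0$, extend it complex-trilinearly and take

$$
u=(0,1,i),\qquad v=(i,0,1),\qquad w=(1,i,0).
$$

For the bilinear dot product, $u\cdot u=v\cdot v=w\cdot w=0$. So the polynomials $(u\cdot r)^b$, $(v\cdot r)^l$ and $(w\cdot r)^k$ are harmonic. Every homogeneous $\varphi$ of degree $b$ satisfies $\varphi(\nabla)(u\cdot r)^b=b!\,\varphi(u)$, and likewise for the other two factors. Thus $\tau$ takes the value $b!\,l!\,k!\,\Phi(u,v,w)$ on these three polynomials. This value is nonzero, since $u\cdot v=v\cdot w=w\cdot u=i$ and $\det(u,v,w)=1-i$. ∎
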